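# A Sharp Limit on the Length of the Treatment History in Marginal Structural Models with Propensity-Score Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects in the propensity score allow a marginal structural model to be estimated from one endline outcome despite time-constant unmeasured confounding. Existing theory covers the last $K$ of $T$ treatment periods with $K$ fixed. We determine how large $K$ can be. We take a logistic treatment model with known coefficients, bounded unit effects and outcomes, a bounded covariate path common to all units, and no carryover from the first $T-K$ periods. Let $H$ be the sum over periods of the Bhattacharyya affinity between the treatment distributions of the two most extreme units. The worst-case identified set for the cumulative effect shrinks to a point if $K\le H-CT^{1/3}(\log T)^{2/3}$, and stays wide if $K\ge H-cT^{1/3}(\log T)^{2/3}$. For a single regime, we bound the width at every $K$, with exponents that match up to constants. Without covariates, nonnegative weights cannot reach the threshold. With feedback in every period, a positive fraction of the history remains identifiable under uniform mixing. The impossibility results hold for any number of units, while our estimators need exponentially many.

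## 1 Introduction

Researchers often observe a long sequence of treatments and a single outcome at the end, such as the weekly advertising of a campaign and its final vote share. Marginal structural models (MSMs) describe the effects of such sequences, and inverse probability weighting estimates them when all confounders are measured (Robins, Hernán and Brumback, 2000). Blackwell and Yamauchi (2021), henceforth BY, showed that time-constant confounders need not be measured. Repeated treatments reveal each unit's baseline propensity, which can enter the weights as a fixed effect.

The BY theorem requires the MSM to involve a fixed number $K$ of final periods while the panel length $T$ grows, and they list this as a main limitation. It matters in their application, where the window is five weeks and campaigns last from 8 to 40 weeks. Lengthening the window has two costs. The inverse probability becomes a steeper function of the unit effect, and fewer periods are left from which to learn that effect.

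In this paper we find the point at which these costs defeat every method. Let $p_t$ and $q_t$ be the treatment probabilities in period $t$ at the smallest and largest possible unit effects, and define

$$H=\sum_{t=1}^T\left\{\sqrt{p_tq_t}+\sqrt{(1-p_t)(1-q_t)}\right\}.\tag{1.1}$$

Under the conditions listed in the abstract, $H$ is the longest window over which the cumulative effect can be recovered, up to a correction whose exact order is $T^{1/3}(\log T)^{2/3}$. With no covariates and logistic unit effects in $[-a,a]$, this is a fraction $1/\cosh(a/2)$ of the history. Beyond it, there are pairs of data-generating processes with the same observed distribution and opposite effects. These examples satisfy positivity, and treatments are independent over time within units.

We build on three literatures. The first treats fixed targets in nonlinear panels. Chernozhukov et al. (2013) study how identified sets shrink with $T$, Davezies, D'Haultfœuille and Laage (2021) use Chebyshev approximation in the logit model, and Beyhum et al. (2026) obtain exponentially small bias for general average effects. Our target, an inverse probability of $K$ treatments, varies exponentially in $K$, and we show that such shrinkage eventually stops. Arkhangelsky and Imbens (2018) construct weights by conditioning on a sufficient statistic. Section 2 locates the limit of that approach.

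The second concerns many causes with a shared confounder. Wang and Blei (2019) give identification results for subsets of the causes when the confounder can be recovered exactly. D'Amour (2019) shows that the joint effect of all causes can remain unidentified however many there are. Our results say how large the subset can be in the fixed-effects model.

The third is the theory of incomplete polynomials (Lorentz, 1977; Saff and Varga, 1978; von Golitschek, 1980; He and Li, 1991; Saff and Totik, 1997). Once our problem is reduced to approximation, the first-order location of the thresholds without covariates can be read from that theory. Our contributions are the reduction, the closed form (1.1) with covariates, two-sided bounds valid for all $K$ and $T$, and examples that satisfy an MSM for all regimes at once. Our construction of the weights adapts the small-norm Riemann–Hilbert technique (Deift et al., 1999), where the exponent $3/2$ is familiar.

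The results have limits. They concern identification, so they do not remove the usual exponential growth of the variance of the weights with $K$. With covariates we use the logistic link. When early treatments also affect later covariates, we establish the order of the longest window but not its constant.

Section 2 compares three weighting methods in a simple experiment. Section 3 gives the assumptions and main results, and Section 4 concludes. Proofs are in the appendices.

## 2 Simple Illustration: Three Ways to Weight a Long History

Suppose each unit has an unobserved propensity $\pi\in[p,q]$, where $0<p<q<1$. Its treatments $D_1,\dots,D_T$ are independent Bernoulli$(\pi)$ draws, with sum $S$. The outcome depends on treatment only through the last $K$ periods, $\underline D$, and the potential outcomes are independent of the treatments given $\pi$.

Fix a regime $d\in\{0,1\}^K$ with $j$ treated and $l=K-j$ untreated periods. For any weight $w$ computed from the treatments,

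$$\mathbb E[w\,\mathbf 1\{\underline D=d\}Y]=\mathbb E[R_w(\pi)Y(d)],\qquad R_w(\pi)=\mathbb E[w\,\mathbf 1\{\underline D=d\}\mid\pi].$$

We call $R_w$ the *balance function*. The weight removes the confounding when $R_w$ is uniformly close to one.

**Proposition 1.** *In this experiment, let $T\to\infty$.*

*(i) For the always-treated regime, take the plug-in weight $w=(T/S)^K$. If $K^2/T\to\lambda\in[0,\infty]$, then $R_w(\pi)\to\exp\{-\lambda(1-\pi)/(2\pi)\}$.*

*(ii) Let $j/T\to\theta_1$ and $l/T\to\theta_0$. If $\theta_1<p$ and $\theta_0<1-q$, the conditional weight $w=1/\mathbb P(\underline D=d\mid S)$ has $R_w\to1$ uniformly on $[p,q]$. If $\theta_1>p$ or $\theta_0>1-q$, no nonnegative weights have this property.*

Plug-in weights therefore lose balance when $K$ is of order $\sqrt T$. Nonnegative weights can balance some regime up to $K/T=p+1-q$, which is one minus the total variation distance between the extreme units. Theorems 1 and 2 show that signed weights reach the strictly larger fraction $\sqrt{pq}+\sqrt{(1-p)(1-q)}$, and that nothing goes further.

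The table gives the limiting fractions $K/T$ when $\operatorname{logit}\pi\in[-a,a]$. The values $a=1,2$ are the ranges of the unit effects in BY's simulations.

| Target | Method | Largest $K/T$ | $a=1$ | $a=2$ |
|---|---|---|---|---|
| Always-treated mean | Nonnegative weights | $1/(1+e^a)$ | 0.27 | 0.12 |
| Always-treated mean | Any method | $e^{-a/2}$ | 0.61 | 0.37 |
| Cumulative effect | Nonnegative weights | $2/(1+e^a)$ | 0.54 | 0.24 |
| Cumulative effect | Any method | $1/\cosh(a/2)$ | 0.89 | 0.65 |

## 3 Limits on the Length of the History

### 3.1 Setting and Assumptions

We observe $N$ independent and identically distributed units and drop the unit index. Let $1\le K\le T$ and $n=T-K$. We call periods $1,\dots,n$ *early*, and periods $n+1,\dots,T$ the *window*. Let $F$ be the logistic distribution function and $\alpha$ the unit effect. The *offset* $v_t=V_t^\top\beta_0$ is the contribution of the observed covariates to the treatment index.

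**Assumption 1 (Treatment model and bounds).** Given $\alpha$, past treatments, and covariates through period $t$, we have $D_t=1$ with probability $F(v_t+\alpha)$. The coefficient $\beta_0$ is known. For known $a>0$ and $b\ge0$, we have $|\alpha|\le a$ and $|v_t|\le b$. All potential outcomes lie in $[-1,1]$.

**Assumption 2 (Ignorability and no early carryover).** Early treatments affect neither the offsets nor the outcome. Thus the potential outcomes $Y(d)$ and potential offsets $v(d)=(v_1(d),\dots,v_T(d))$ are indexed by $d\in\{0,1\}^K$, and $v_t(d)$ depends only on treatments before $t$. The treatment probabilities in Assumption 1 are unchanged by conditioning on all potential outcomes and offsets.

Assumption 2 allows strictly exogenous covariates with any dependence on $\alpha$ and the outcomes. It also allows feedback within the window. Treating $\beta_0$ as known only strengthens our lower bounds. Without covariates the link is immaterial, since any range $[p,q]$ arises from a constant offset.

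For a path $v\in[-b,b]^T$, let $\mathcal M(v)$ be the set of processes that satisfy both assumptions and in which every unit has offsets $v$ under every regime. Two processes are *observationally equivalent* if they give the observed data the same distribution. Throughout, $c$ and $C$ are positive constants that depend only on $(a,b)$ and may change from line to line.

Let $P_\alpha(h,d)$ be the probability of early history $h\in\{0,1\}^n$ and window history $d$ along the path $v$. The smallest attainable imbalance is

$$\mathcal E(d,v)=\min_w\max_{|\alpha|\le a}|1-R_w(\alpha)|,\qquad R_w(\alpha)=\sum_h w(h)P_\alpha(h,d).$$

A standard duality argument shows that this quantity governs all methods, including those that do not use weights.

**Proposition 2.** *(i) Under Assumptions 1 and 2, for each $d$ there is a function $w$ of the early treatments and the observed offsets such that $|w|\le C^T$ and*

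$$\big|\mathbb E[w\,\mathbf 1\{\underline D=d\}Y]-\mathbb E[Y(d)]\big|\le\mathbb E\big[\mathcal E(d,v(d))\big].$$

*(ii) For each $d$ and $v$, the class $\mathcal M(v)$ contains two observationally equivalent processes with $\mathbb E[Y(d)]=\pm\mathcal E(d,v)$.*

Hence $\mathcal E(d,v)$ is exactly half the worst-case diameter of the identified set for $\mathbb E[Y(d)]$ in $\mathcal M(v)$. The weights can be found by linear programming. The sample version of (i) has standard deviation at most $C^T/\sqrt N$, which vanishes when $\log N/T\to\infty$.

### 3.2 The Threshold

Write $p_t=F(v_t-a)$, $q_t=F(v_t+a)$ and $\tau=\tanh(a/2)$. Split (1.1) as $H=H_1+H_0$, where

$$H_1=\sum_{t=1}^T\sqrt{p_tq_t},\qquad H_0=\sum_{t=1}^T\sqrt{(1-p_t)(1-q_t)}.$$

For a regime with $j=|d|$ treated periods, define its *slack*

$$\Delta=H-K-2\tau|j-j^*|,\qquad j^*=\frac{K+H_1-H_0}{2}.$$

Let $\Delta_+=\max(\Delta,0)$ and $\Delta_-=\max(-\Delta,0)$.

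**Theorem 1.** *For all $1\le K\le T$, $v\in[-b,b]^T$ and $d\in\{0,1\}^K$,*

$$c\exp\left(-C\frac{\Delta_+^{3/2}}{\sqrt T}\right)\le\mathcal E(d,v)\le C\exp\left(-c\frac{\Delta_+^{3/2}}{\sqrt T}\right).$$

*In addition, $\mathcal E(d,v)\ge1-2\exp(-c\Delta_-^{3/2}/\sqrt T)$.*

In $\mathcal M(v)$, the worst-case identified set thus shrinks to a point if and only if $\Delta/T^{1/3}\to+\infty$. If $\Delta/T^{1/3}\to-\infty$, its diameter tends to that of the whole range $[-1,1]$. For fixed $K$, we recover a width that is exponentially small in $T$. By Proposition 2(i), the upper bound also applies unit by unit when offsets are random.

An MSM links the regimes together, so one might hope to use the easy regimes and extrapolate to the rest. Consider the cumulative model used by BY, scaled so that $\gamma_1$ is the effect of treating throughout the window:

$$\mathbb E[Y(d)]=\gamma_0+\gamma_1\frac{|d|}{K}\qquad\text{for all }d\in\{0,1\}^K.\tag{3.1}$$

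Let $\Gamma$ be the supremum of $|\gamma_1-\gamma_1'|/2$ over observationally equivalent members of $\mathcal M(v)$ that satisfy (3.1).

**Theorem 2.** *Let $v\in[-b,b]^T$ and $\bar\Delta=\max(H-K,T^{1/3})$.*

*(i) For all $1\le K\le T$,*

$$c\min\left\{1,\frac{K}{\bar\Delta^2}e^{-C\bar\Delta^{3/2}/\sqrt T}\right\}\le\Gamma\le CKe^{-c\bar\Delta^{3/2}/\sqrt T}.$$

*(ii) Consequently, $\Gamma\to0$ if $K\le H-CT^{1/3}(\log T)^{2/3}$, while $\Gamma\ge c$ for all large $T$ if $K\ge H-cT^{1/3}(\log T)^{2/3}$.*

*(iii) Fix $\epsilon>0$ and a distribution $G$ on $[-a,a]$ with density bounded away from zero. If $K\ge H+\epsilon T$, then $\Gamma$ stays bounded away from zero even when it is known that $\alpha\sim G$.*

Extrapolation through the MSM therefore extends the window to $H$ and no further. Part (iii) shows that the failure occurs with uniformly distributed unit effects. In all of these examples, treatments are independent over time and independent of the potential outcomes given $\alpha$. They satisfy BY's ignorability, mixing and positivity conditions, so the lower bounds apply to their model once $K$ is allowed to grow.

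### 3.3 Which Units Are Lost

We now let $\alpha$ range over the real line and ask for which units a long regime can be evaluated. The number $a$ no longer bounds $\alpha$, but it still defines $H_1$ and $H_0$.

**Theorem 3.** *Consider $\mathcal M(v)$ without the restriction $|\alpha|\le a$. Let $\alpha\sim G$, where $G$ has a bounded density that is bounded away from zero on $[-a,a]$. As $T\to\infty$, take regimes with $j=H_1+O(1)$ treated and $l=H_0+O(1)$ untreated periods.*

*(i) There are weights, not depending on $G$, such that $\mathbb E[w\,\mathbf 1\{\underline D=d\}Y]=\mathbb E[Y(d)\mathbf 1\{|\alpha|\le a\}]+o(1)$, uniformly over the distribution of the potential outcomes.*

*(ii) There are two observationally equivalent processes, both with $\alpha\sim G$, in which $\mathbb E[Y(d)]=\pm\{G(|\alpha|>a)-o(1)\}$.*

In the worst case, units outside $[-a,a]$ behave as if they had no chance of following the regime. The interval has a simple form without covariates. Take $j=\lfloor\theta_1T\rfloor$ and $l=\lfloor\theta_0T\rfloor$, with $\theta_1,\theta_0>0$ and $\theta_1+\theta_0<1$. Solving $pq=\theta_1^2$ and $(1-p)(1-q)=\theta_0^2$ shows that the recoverable units are those with

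$$\frac{\theta_1^2}{\pi}+\frac{\theta_0^2}{1-\pi}\le1.$$

For long histories, this inequality takes the place of the positivity condition $0<\pi<1$.

### 3.4 Feedback in Every Period

BY also allow early treatments to affect later covariates and the outcome, with dependence that fades over time. In that setting, $Y(d)$ and $v(d)$ refer to setting the window to $d$ while leaving early treatments at their natural values. Their unit-specific sequential ignorability assumption says that each $D_t$ is independent of the potential outcomes and future potential covariates, given $\alpha$ and the observed past.

**Proposition 3.** *Suppose Assumption 1 and unit-specific sequential ignorability hold, and let $0\le L\le n$. Suppose the law of $(Y(d),v_{n+1}(d),\dots,v_T(d))$ given $\alpha$ and the history through period $n-L$ is almost surely within total variation distance $\kappa_L$ of its law given $\alpha$. Put $p_0=F(-a-b)$. Then there are nonnegative weights with*

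$$\big|\mathbb E[w\,\mathbf 1\{\underline D=d\}Y]-\mathbb E[Y(d)]\big|\le2\,\mathbb P\{\mathrm{Bin}(T-L,p_0)<\max(j,l)\}+2(K+1)\kappa_L.$$

*If $\kappa_L=O(L^{-\mu})$ uniformly for some $\mu>2$, and $K\le(2p_0-\epsilon)T$ for a fixed $\epsilon>0$, then $\gamma_1$ in (3.1) is identified up to an error that tends to zero.*

The condition on $\kappa_L$ is a uniform mixing condition, which is a stronger type of condition than BY's strong mixing. The weights use the unit's first run of identical treatments, in the spirit of inverse sampling (Haldane, 1945). This model contains $\mathcal M(0)$. So Theorem 2 and Proposition 3 place its largest identifiable fraction of the history between $2F(-a-b)$ and $1/\cosh(a/2)$.

## 4 Conclusion

For identification, the fixed window in BY can be replaced by a window proportional to the length of the panel. In the logistic model with a common covariate path and no early carryover, the largest possible proportion is the average Bhattacharyya affinity between the extreme units. Past that point, additional units do not help. Two questions remain open: the exact proportion under feedback in every period, and the smallest number of units needed to estimate effects close to the threshold.

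## A Proofs

### A.1 Unit-specific Experiments

**Proof of Proposition 1.** (i) Conditioning on $S$ gives

$$R_w(\pi)=\mathbb E\left[\mathbf 1\{S\ge K\}\prod_{i=0}^{K-1}\frac{1-i/S}{1-i/T}\,\middle|\,\pi\right].$$

On $\{S\ge K\}$ each factor lies in $[0,1]$, and $S/T\to\pi$ in probability. For finite $\lambda$, the logarithm of the product converges in probability to $-\lambda(1-\pi)/(2\pi)$, and bounded convergence applies. The case $\lambda=\infty$ follows because the display decreases in $K$.

(ii) For the conditional weight, $R_w(\pi)=\mathbb P(j\le S\le T-l\mid\pi)$, so the first claim follows from Hoeffding's inequality.

For any $w\ge0$, sufficiency of $S$ gives $R_w(\pi)=\mathbb E[f(S)\mid\pi]$, where $f\ge0$ vanishes for $S<j$. If $\theta_1>p$, choose $p'\in(p,\min(\theta_1,q))$. For $s\ge p'T$,

$$\frac{\mathbb P(S=s\mid p)}{\mathbb P(S=s\mid p')}\le e^{-T\,\mathrm{KL}(p'\|p)}.$$

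Hence $R_w(p)\le o(1)R_w(p')$, and the two cannot both tend to one. The case $\theta_0>1-q$ is symmetric. ∎

### A.2 A Single Regime

Put $z=\tanh(\alpha/2)/\tau$. This maps $[-a,a]$ to $[-1,1]$ and $\mathbb R$ to $(-1/\tau,1/\tau)$. We regard functions and measures on either scale interchangeably. With $y_t=\tanh(v_t/2)$ and $\sigma_t=-\tau y_t$,

$$F(v_t+\alpha)=\frac{(1+y_t)(1+\tau z)}{2(1-\sigma_tz)},\qquad 1-F(v_t+\alpha)=\frac{(1-y_t)(1-\tau z)}{2(1-\sigma_tz)}.\tag{A.1}$$

The polynomials $(1+\tau z)^s(1-\tau z)^{n-s}$, $0\le s\le n$, span all polynomials of degree at most $n$. The balance functions therefore form exactly the space

$$\mathcal R_{j,l}=\left\{\frac{(1+\tau z)^j(1-\tau z)^lP(z)}{\prod_{t=1}^T(1-\sigma_tz)}:\ \deg P\le T-j-l\right\}.$$

Write $\|\cdot\|$ for the supremum norm on $[-1,1]$. Then $\mathcal E(d,v)=\min_{R\in\mathcal R_{j,l}}\|1-R\|\le1$, so a minimizer has $\|R\|\le2$. Exchanging the treatment labels sends $z$ to $-z$, reverses the sign of $j-j^*$, and preserves $\Delta$. We may thus assume $j\le j^*$ when convenient.

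All of our examples use one construction. Take a distribution $G$ and functions $|m_d|\le1$ satisfying

$$\int m_dR\,dG=0\qquad\text{for all }R\in\mathcal R_{|d|,K-|d|}.\tag{A.2}$$

Draw $\alpha\sim G$. Given $\alpha$, let each $Y(d)\in\{-1,1\}$ have mean $\pm m_d(\alpha)$, independently of the treatments and with the same sign for all $d$. The probability of observing $(h,d,y)$ is

$$\tfrac12\int P_\alpha(h,d)\{1\pm y\,m_d(\alpha)\}\,dG.$$

By (A.2), this does not depend on the sign. The two processes are observationally equivalent and have $\mathbb E[Y(d)]=\pm\int m_d\,dG$.

**Proof of Proposition 2.** (i) Choose $w$ so that $R_w$ is the best approximation to one along the observed path. This approximation is unique, since $\mathcal R_{j,l}$ is a Haar space, and so it depends continuously on $v$. Given $\alpha$ and all potential variables, the mean of $w\mathbf 1\{\underline D=d\}Y$ is $R_w(\alpha)Y(d)$, evaluated along $v(d)$. This gives the bias bound.

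To bound $w$, put $x=e^\alpha$. Then

$$P_\alpha(h,d)=\frac{c_hx^{|h|+j}}{\prod_t(x+e^{-v_t})},\qquad c_h\ge e^{-bT}.$$

The function $x^{-j}R_w\prod_t(x+e^{-v_t})$ is a polynomial of degree at most $n$ that is bounded by $C^T$ on $[e^{-a},e^a]$. By Bernstein's growth inequality and Cauchy's estimate, its coefficients are bounded by $C^T$. Assign the coefficient of $x^s$, divided by $c_h$, to one history with $|h|=s$, and give the other histories weight zero.

(ii) By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$ of total variation one that annihilates $\mathcal R_{j,l}$ and has total mass $\mathcal E(d,v)$. Use the construction with $G=|\mu|$, $m_d=d\mu/dG$, and $m_{d'}=0$ for $d'\ne d$. ∎

**Proof of Theorem 1.** The upper bound is Lemma 2 when $\Delta\ge C_0T^{1/3}$. Otherwise it follows from $\mathcal E\le1$ after enlarging $C$. The lower bound is Lemma 3. For the last claim, let $\Delta<0$ and $j\le j^*$. Apply Lemma 4 to the minimizer, and use $\mathcal E\ge1-|R(1)|$ and $\|R\|\le2$. ∎

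### A.3 The Cumulative Model

**Proof of Theorem 2.** Write $\Delta_j$, $\mathcal E_j$ and $\mathcal R_j$ for the slack, imbalance and space at $|d|=j$. Let $j_0$ be the point of $[0,K]$ nearest to $j^*$.

*Upper bound.* If $H-K\le\max(T^{1/3},C)$, the bound follows from $|\gamma_1|\le2$. Otherwise, note that

$$|j_0-j^*|=\tfrac12(|H_1-H_0|-K)_+\le\tfrac12(H-K).$$

Choose consecutive integers $j,j+1\in[0,K]$ within distance one of $j_0$. Both have slack at least $(1-\tau)(H-K)-2\tau\ge c\bar\Delta$. By (3.1) and Proposition 2(i), $\Gamma\le K(\mathcal E_j+\mathcal E_{j+1})$. Now apply Theorem 1.

*Lower bound.* For each $j$ we construct a signed measure $\mu_j$ that annihilates $\mathcal R_j$ and has total mass one. We then dominate suitable multiples of them by a single distribution. Call $j\in\{0,\dots,K\}$ *near* if $|j-j^*|\le C_1\bar\Delta$, and *far* otherwise, where $C_1$ is a large constant.

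There are at most $C\bar\Delta$ near indices, and each has $\Delta_j\le\bar\Delta$. By duality and Theorem 1, we can choose $\mu_j$ with total variation $1/\mathcal E_j\le Ce^{C\bar\Delta^{3/2}/\sqrt T}$.

Suppose there are far indices below $j^*$, and let $j_-$ be the largest. Its slack is at most $-(2\tau C_1-1)T^{1/3}$. For large $C_1$, Lemma 4 gives $|R(1)|\le\|R\|/2$ on $\mathcal R_{j_-}$. By Hahn–Banach, there is a measure $\nu$ on $[-1,1]$, of total variation at most $1/2$, such that $R(1)=\int R\,d\nu$ on that space. Let $\nu_-$ be the point mass at $z=1$ minus $\nu$.

For $j\le j_-$, set $f_j=e^{(j_--j)(\alpha-a)}$. Since $e^\alpha=(1+\tau z)/(1-\tau z)$, multiplication by $f_j$ maps $\mathcal R_j$ into $\mathcal R_{j_-}$. Thus $f_j\nu_-$ annihilates $\mathcal R_j$. Also $0<f_j\le1$ on $[-1,1]$, with $f_j=1$ at $z=1$, so $f_j\nu_-$ has total mass at least $1/2$. Normalizing it gives $\mu_j$ with $|\mu_j|\le2|\nu_-|$.

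Far indices above $j^*$ are handled symmetrically by a measure $\nu_+$. Each of $\nu_\pm$ has total variation at most $3/2$, and we set it to zero if the corresponding indices do not exist.

For $\gamma>0$, every measure $\gamma(j-j_0)\mu_j/K$ is dominated in absolute value by

$$G_0=\gamma\left\{2|\nu_-|+2|\nu_+|+\sum_{j\text{ near}}\frac{|j-j_0|}{K}|\mu_j|\right\}.$$

Because $|j-j_0|\le|j-j^*|$, the mass of $G_0$ is at most

$$\gamma\left\{6+C\frac{\bar\Delta^2}{K}e^{C\bar\Delta^{3/2}/\sqrt T}\right\}.$$

Choose $\gamma$ to make this bound equal to one, and add mass to $G_0$ to obtain a distribution $G$. For $|d|=j$, let $m_d$ be the density of $\gamma(j-j_0)\mu_j/K$ with respect to $G$. Then $|m_d|\le1$ and (A.2) holds. The two resulting processes have $\mathbb E[Y(d)]=\pm\gamma(|d|-j_0)/K$ for all $d$. They satisfy (3.1) with $\gamma_1=\pm\gamma$, which proves (i).

*Part (ii).* The first claim follows from the upper bound. For the second, $H\ge cT$, so $K\ge cT$ for large $T$. Then $K/\bar\Delta^2\ge cT^{1/3}(\log T)^{-4/3}$. The exponential factor is at least $T^{-1/6}$ if the constant in the hypothesis is small enough.

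*Part (iii).* Now $\Delta_j\le-\epsilon T$ for every $j$. Let $R$ minimize $\int|1-R|\,dG$ over $\mathcal R_j$. Then $\int|R|\,dG\le2$, so Lemma 1(iv) gives $\|R\|=O(T^2)$. By Lemma 4, $R\to0$ uniformly on an interval of fixed length at one end of $[-1,1]$. The minimum is therefore at least some $\gamma>0$, for all $j$ and all large $T$.

By the duality of $L^1(G)$ and $L^\infty(G)$, there is a function $|m_d|\le1$ satisfying (A.2) with $\int m_d\,dG\ge\gamma$. Scale it down so that its integral is $\gamma|d|/K$. ∎

### A.4 Unbounded Unit Effects

**Proof of Theorem 3.** (i) Put $a'=a-T^{-2/3}(\log T)^{1/2}$, and use primes for quantities computed on $[-a',a']$. The constants in our proofs can be taken uniform over $a'\in[a/2,a]$.

The derivatives in $a$ of $\log(p_tq_t)$ and $\log\{(1-p_t)(1-q_t)\}$ both equal $p_t-q_t$, which lies in $[-1,-c]$. Hence $H_1'-j$ and $H_0'-l$ are positive and of exact order $A=T^{1/3}(\log T)^{1/2}$. So is the slack $\Delta'$, by (B.2) below. Theorem 1 gives a balance function $R$ that tends to one uniformly on $[-a',a']$.

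Outside this interval write $z'=\pm\cosh s$. Lemma 5 gives $|R|\le2\exp(CAs-cTs^3)$. This is at most $2\exp(CA^{3/2}/\sqrt T)=T^{o(1)}$ for all $s$, and it tends to zero uniformly for $s\ge T^{-1/4}$.

The region $0\le s\le T^{-1/4}$ has $G$-measure $O(T^{-1/2})$, and it contains $\{a'<|\alpha|\le a\}$ for large $T$. Therefore $\int|R-\mathbf 1\{|\alpha|\le a\}|\,dG\to0$, which gives (i).

(ii) Let $R$ minimize $\int|1-R|\,dG$. As before, $\|R\|=O(T^2)$. Lemma 5 with $A=O(1)$ shows that $R\to0$ uniformly on $\{|\alpha|\ge a+\epsilon\}$, for each $\epsilon>0$. The minimum is thus at least $G(|\alpha|>a)-o(1)$. Duality supplies $m_d$, and the construction of Section A.2 finishes the proof. ∎

### A.5 Feedback

**Proof of Proposition 3.** Condition on $\alpha$ throughout, and write $\pi_t=F(v_t+\alpha)\in[p_0,1-p_0]$. Set $Z_0=1$. For $i\ge1$, define

$$Z_{-i}=\sum\mathbf 1\{D_1=\dots=D_{t_i}=0\}\,e^{v_{t_1}+\dots+v_{t_i}},\qquad Z_i=\sum\mathbf 1\{D_1=\dots=D_{t_i}=1\}\,e^{-v_{t_1}-\dots-v_{t_i}},$$

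where both sums run over $1\le t_1<\dots<t_i\le n-L$. Let $\rho_i=e^{-i\alpha}\mathbb E[Z_i]$ for every integer $i$.

To interpret $\rho_{-i}$, generate covariates from their conditional laws with all past treatments equal to zero. Given these covariates, toss $n-L$ independent coins with success probabilities $\pi_t$. Since $e^{v_t+\alpha}(1-\pi_t)=\pi_t$, the contribution of $(t_1,\dots,t_i)$ to $\rho_{-i}$ is the probability that the first $i$ successes occur at those times. So $\rho_{-i}$ is the probability of at least $i$ successes. The same argument applies to $\rho_i$, using the all-treated path and counting failures. For all $i$, therefore,

$$0\le1-\rho_i\le\mathbb P\{\mathrm{Bin}(n-L,p_0)<|i|\}.\tag{A.3}$$

Expand the inverse probability of the window as

$$\frac1{\Pi}=\prod_{t>n:\,d_t=1}(1+e^{-v_t-\alpha})\prod_{t>n:\,d_t=0}(1+e^{v_t+\alpha})=\sum_{i=-j}^lc_ie^{i\alpha}.$$

The coefficients $c_i\ge0$ depend only on the offsets in the window. Take $w=\sum_ic_iZ_i$.

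Let $\omega_i=c_ie^{i\alpha}\Pi$, evaluated along $v(d)$. Then $\sum_i\omega_iy^i=y^{-j}\prod_{t>n}(1-\pi_t+\pi_ty)$. Thus $\omega$ is the distribution of $W-j$, where $W$ is a sum of $K$ independent Bernoulli$(\pi_t)$ variables.

Sequential ignorability and the g-formula give

$$\mathbb E[w\,\mathbf 1\{\underline D=d\}Y]=\sum_i\mathbb E[Z_ie^{-i\alpha}\omega_iY(d)].$$

Each $Z_ie^{-i\alpha}$ is nonnegative, has mean at most one, and is determined by period $n-L$. Each summand is therefore within $2\kappa_L$ of $\rho_i\mathbb E[\omega_iY(d)]$.

Since $\sum_i\omega_i=1$, the remaining error is at most $\mathbb E\sum_i\omega_i(1-\rho_i)$. By (A.3), the negative indices contribute at most

$$\mathbb P\{\mathrm{Bin}(n-L,p_0)+W<j\}\le\mathbb P\{\mathrm{Bin}(T-L,p_0)<j\}.$$

The positive indices contribute at most the same bound with $l$ in place of $j$. Averaging over $\alpha$ proves the inequality.

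For the last claim, take $L=\lfloor\epsilon T/2\rfloor$ and regimes with $\lfloor K/2\rfloor$ and $\lfloor K/2\rfloor+1$ treated periods. The binomial probability is exponentially small in $T$. The error for $\gamma_1$ is $K$ times the sum of the two biases, which is $O(T^{2-\mu})$. ∎

## B Supporting Lemmas

### B.1 Lemmas

Define $r,r_t\in(-1,1)$ by $\tau=2r/(1+r^2)$ and $\sigma_t=2r_t/(1+r_t^2)$. Since $|\sigma_t|\le\tau\tanh(b/2)$, we have $|r_t|\le r-c$. Put $\delta_0=\frac12\log(1/r)$.

The map $Z(\zeta)=(\zeta+1/\zeta)/2$ takes the open unit disc conformally onto the complement of $[-1,1]$ in the Riemann sphere. It sends $\pm r$ to $\pm1/\tau$ and $r_t$ to $1/\sigma_t$. With $B_x(\zeta)=(\zeta-x)/(1-x\zeta)$, define

$$\Psi(\zeta)=\frac{\prod_tB_{r_t}(\zeta)}{B_{-r}(\zeta)^jB_r(\zeta)^l},\qquad g(s,\theta)=-\log|\Psi(e^{-s+i\theta})|,$$

$$\varphi(z)=\sum_t\frac{\sqrt{1-\sigma_t^2}}{1-\sigma_tz}-\sqrt{1-\tau^2}\left(\frac j{1+\tau z}+\frac l{1-\tau z}\right).$$

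We have $\Psi(1/\zeta)=1/\Psi(\zeta)$, and $|\Psi|=1$ on the unit circle. The function $g$ is even in $\theta$.

**Lemma 1.** *(i) There is a function $Q$, with $cT\le Q(z)\le CT$ for real $|z|\le1/\tau$, such that*

$$(1-\tau^2z^2)\varphi(z)=(1-z^2)Q(z)+\sqrt{1-\tau^2}\,\Lambda(z),\tag{B.1}$$

$$\Lambda(z)=(H_1-j)(1-\tau z)+(H_0-l)(1+\tau z)=H-K+2\tau z(j-j^*).\tag{B.2}$$

*In particular, $\Delta=\min_{[-1,1]}\Lambda$.*

*(ii) For $0\le s\le\delta_0$, we have $|g(s,\theta)-s\varphi(\cos\theta)|\le CTs^3$. For $0\le s<2\delta_0$, we have $g(s,0)=\int_0^s\varphi(\cosh u)\,du$.*

*(iii) Every $R\in\mathcal R_{j,l}$ satisfies $|R(Z(\zeta))\Psi(\zeta)|\le\|R\|$ for $|\zeta|\le1$. Hence $|R(\cosh(s+i\theta))|\le\|R\|e^{g(|s|,\theta)}$ for $|s|<2\delta_0$. This also holds for $j=l=0$.*

*(iv) Every $R\in\mathcal R_{j,l}$ satisfies $\|R\|\le CT^2\int_{-1}^1|R(z)|\,dz$.*

**Lemma 2.** *There is $C_0$ such that $\mathcal E(d,v)\le4\exp(-c\Delta^{3/2}/\sqrt T)$ whenever $\Delta\ge C_0T^{1/3}$.*

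**Lemma 3.** *In all cases, $\mathcal E(d,v)\ge c\exp(-C\Delta_+^{3/2}/\sqrt T)$.*

**Lemma 4.** *If $\Delta<0$ and $j\le j^*$, then every $R\in\mathcal R_{j,l}$ satisfies $|R(\cos\theta_0)|\le\|R\|\exp(-c|\Delta|^{3/2}/\sqrt T)$ for $|\theta_0|\le c\sqrt{|\Delta|/T}$.*

**Lemma 5.** *If $|H_1-j|+|H_0-l|\le A\le cT$, then every $R\in\mathcal R_{j,l}$ satisfies $|R(\pm\cosh s)|\le\|R\|\exp(CAs-cTs^3)$ for $0\le s<2\delta_0$. These points cover $1\le|z|<1/\tau$.*

### B.2 Proofs of Lemmas

**Proof of Lemma 1.** (i) Evaluating (A.1) at $z=\pm1$ gives

$$\sqrt{p_tq_t}=\frac{(1+y_t)\sqrt{1-\tau^2}}{2\sqrt{1-\sigma_t^2}},\qquad\sqrt{(1-p_t)(1-q_t)}=\frac{(1-y_t)\sqrt{1-\tau^2}}{2\sqrt{1-\sigma_t^2}}.$$

Consequently,

$$\sqrt{1-\tau^2}\,\{H_1(1-\tau z)+H_0(1+\tau z)\}=\sum_t\frac{(1-\tau^2)(1+\sigma_tz)}{\sqrt{1-\sigma_t^2}}.$$

Combine this with the identity

$$(1-\sigma^2)(1-\tau^2z^2)-(1-\tau^2)(1-\sigma^2z^2)=(\tau^2-\sigma^2)(1-z^2).$$

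We obtain (B.1) with

$$Q(z)=\sum_t\frac{\tau^2-\sigma_t^2}{\sqrt{1-\sigma_t^2}\,(1-\sigma_tz)}.$$

The bounds on $Q$ follow from $|\sigma_t|\le\tau\tanh(b/2)$.

(ii) If $\sigma=2x/(1+x^2)$, differentiation gives $\zeta B_x'/B_x=\sqrt{1-\sigma^2}/(1-\sigma Z(\zeta))$. Thus $\zeta\Psi'/\Psi=\varphi(Z(\zeta))$, and

$$g(s,\theta)=\int_0^s\operatorname{Re}\varphi(\cosh(u-i\theta))\,du.$$

The integrand is even in $u$. For $|u|\le\delta_0$, its second derivative is at most $CT$ in absolute value, because $\varphi$ has at most $2T$ terms, counted with multiplicity, whose poles are bounded away from this region.

(iii) In the disc, the zeros of $\Psi$ cancel the poles of $R\circ Z$, and the zeros of $R\circ Z$ cancel the poles of $\Psi$. Apply the maximum principle.

(iv) By (ii) and (iii), $R(\cos\theta)$ is analytic and bounded by $C\|R\|$ on the strip $|\operatorname{Im}\theta|\le\delta_0/T$. Cauchy's estimate bounds its derivative on the real line by $CT\|R\|$. Hence $|R(\cos\theta)|\ge\|R\|/2$ on a $\theta$-interval of length $c/T$. The image of this interval under the cosine has length at least $c/T^2$. ∎

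We record three consequences of (B.1). If $\Delta\ge0$, then

$$\varphi(\cos\theta)\ge c(\Delta+T\sin^2\theta).\tag{B.3}$$

If $j\le j^*$, then $\Lambda(z)=\Delta+2\tau(j^*-j)(1-z)$, and $j^*-j\le T$. In that case,

$$\varphi(\cos\theta)\le C\Delta_+-c\Delta_-+CT\theta^2,\tag{B.4}$$

$$\varphi(\cosh s)\le C\Delta_+-cTs^2\qquad(0\le s\le\delta_0).\tag{B.5}$$

We also use $|\Delta|\le3T$.

**Proof of Lemma 2.** Take $\delta=c_1\sqrt{\Delta/T}$, with $c_1\le\delta_0$ small. By (B.3) and Lemma 1(ii),

$$|\Psi(e^{-\delta+i\theta})|\le\eta\,e^{-c\delta T\sin^2\theta},\qquad\eta=e^{-c\delta\Delta}.$$

For $|\zeta|\ge1$ and $|\xi|=e^{-\delta}$, we have $|\zeta-\xi|\ge c\delta$. Integrating over $\theta$ gives, for large $C_0$,

$$\frac1{2\pi}\oint_{|\xi|=e^{-\delta}}\frac{|\Psi(\xi)|}{|\zeta-\xi|}\,|d\xi|\le\frac{C\eta}{\sqrt{T\delta^3}}\le\eta\le\frac12.\tag{B.6}$$

On the space of bounded analytic functions on $\{|\zeta|>1\}$, consider the equation

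$$\chi(\zeta)=\frac1{2\pi i}\oint_{|\xi|=e^{-\delta}}\frac{f(\xi)}{\zeta-\xi}\,d\xi,\qquad f(\xi)=\Psi(\xi)-\Psi(\xi)^2\chi(1/\xi).$$

Since $|\Psi|\le1$ on the contour, (B.6) shows that the right side is a contraction in $\chi$ with constant at most $1/2$. Its fixed point satisfies $|\chi|\le2\eta$. The integral continues $\chi$ analytically to $|\zeta|>e^{-\delta}$, including infinity.

It follows that $f$ is meromorphic on $|\xi|<e^\delta$, with poles only at $\pm r$. By the residue theorem, $\chi$ is the sum of the principal parts of $f$ at those points. Thus $\chi$ is rational, and $f-\chi$ is analytic on the closed unit disc.

Define

$$U(\zeta)=1-\frac{\chi(\zeta)}{\Psi(\zeta)}-\chi(1/\zeta)\Psi(\zeta)=\frac{f(\zeta)-\chi(\zeta)}{\Psi(\zeta)}.$$

The first expression is invariant under $\zeta\mapsto1/\zeta$, so $U=R\circ Z$ for a rational function $R$. It also shows that $\|1-R\|\le4\eta$.

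The second expression shows that the poles of $U$ in the closed disc are among the $r_t$, counted with multiplicity. It also shows that $U$ vanishes to order at least $j$ at $-r$ and at least $l$ at $r$. Therefore $R(z)\prod_t(1-\sigma_tz)$ is a polynomial of degree at most $T$ that is divisible by $(1+\tau z)^j(1-\tau z)^l$. Taking real parts of its coefficients gives a member of $\mathcal R_{j,l}$ with the same error bound. ∎

**Proof of Lemma 3.** Assume $j\le j^*$, and let $R$ be the minimizer, so that $\|R\|\le2$. Put

$$\delta=C_2\max\{\sqrt{\Delta_+/T},\,T^{-1/3}\}.$$

First suppose $2\delta\le\delta_0$. By (B.5), for large $C_2$,

$$g(\delta,0)\le C\Delta_+\delta-cT\delta^3\le-\log4.$$

Lemma 1(iii) then gives $|1-R(\cosh\delta)|\ge1/2$.

Consider $1-R(\cosh w)$ on the square $0\le\operatorname{Re}w\le2\delta$, $|\operatorname{Im}w|\le\delta$, whose center is $\delta$. On the left side, its modulus is at most $\mathcal E$. On the whole square, (B.4) and Lemma 1 bound it by $M=3e^{CT\delta^3}$.

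Apply the maximum principle to the product of the four rotations of this function about the center. This gives $2^{-4}\le\mathcal EM^3$. The claim follows because $T\delta^3\le C(1+\Delta_+^{3/2}/\sqrt T)$.

Now suppose $2\delta>\delta_0$. Then $T\le C$ or $\Delta_+\ge cT$, so it suffices to show $\mathcal E\ge C^{-T}$. Since $K\ge1$, the function $R\circ Z$ vanishes at some $\zeta_0\in\{r,-r\}$. Applying Lemma 1(iii) to $1-R\in\mathcal R_{0,0}$ gives $\mathcal E\ge\prod_t|B_{r_t}(\zeta_0)|\ge C^{-T}$. ∎

**Proof of Lemma 4.** Take $\delta=c_3\sqrt{|\Delta|/T}$, with $c_3$ small. By (B.4) and Lemma 1(ii),

$$g(s,\theta)\le-c|\Delta|s\qquad\text{for }0\le s\le\delta,\ |\theta|\le2\delta.$$

Let $|\theta_0|\le\delta$. The function $\log|R(\cosh w)|$ is subharmonic on the disc $|w-i\theta_0|\le\delta$. On the boundary circle, it is at most $\log\|R\|-c|\Delta||\operatorname{Re}w|$ by Lemma 1(iii), and $|\operatorname{Re}w|$ has average $2\delta/\pi$. The mean value inequality gives

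$$\log|R(\cos\theta_0)|\le\log\|R\|-c|\Delta|\delta.\qquad∎$$

**Proof of Lemma 5.** By symmetry, consider $z=\cosh s$. By (B.2), $|\Lambda(z)|\le2A$, so the right side of (B.1) is at most $2A-cTs^2$.

For $s\le\delta_0$, the factor $1-\tau^2z^2$ lies in $[c,1]$, and hence $\varphi(z)\le CA-cTs^2$. For $\delta_0<s<2\delta_0$, the right side of (B.1) is at most $-cTs^2$ when $A/T$ is small enough, and the factor lies in $(0,1]$. The same bound on $\varphi$ therefore holds there. Integrate it and apply parts (ii) and (iii) of Lemma 1. ∎
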